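# Hierarchical Control for the Wave Equation with a Moving Boundary: How Much Controllability Can the Follower Destroy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader and a follower take turns acting on the fixed end of a string whose other end recedes at constant speed $k\in[0,1[$. Suppose that the leader's set of times would give exact controllability if the follower were absent. We determine how much of this controllability the follower's optimal reply can destroy. Up to two round trips of a wave, that is, for $T\le 4/(1-k)^2$, nothing is lost. If $T$ lies in the $N$th round trip, with $N\ge3$, the reachable set is closed and has codimension at most $N-1$. For every sufficiently small price of the follower's control, this bound is attained by a leader's set made of finitely many intervals, which depend on the price. These sets miss only finitely many rays, whereas an open set that meets every ray gives exact controllability at every price. For $0<k<1$, the price above which no loss can occur is of exact order $T$ as $T\to\infty$.

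## 1 Introduction

When a system is driven by two controls with different purposes, one of them may get in the way of the other. In the hierarchy of von Stackelberg [1], the leader announces a control and the follower replies by minimizing a cost of its own. The leader has to reach its target through this reply. Can a leader who is able to steer the system alone always do so in the presence of the follower?

We study this question for the model of de Jesus [3]: a string of length $1+kt$, controlled at its fixed end. That paper poses the problem with the controlled boundary divided into two disjoint parts. Since this boundary is a single point in space, the division is a division of time, and the players take turns. The controllability theorem of [3], however, is proved for the variant in which both controls act all the time and are added. In that variant the leader can cancel any reply (Remark 2.1). We treat the disjoint problem.

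The closest earlier works are the following.

- Lions [2] introduced the leader–follower splitting of a boundary control for the wave equation in a cylinder.
- For added controls, approximate controllability in large time is proved in [3] for $0<k<1-e^{-1/2}$, and in [4] for $0<k<1$. Oliveira, de Jesus and de Sousa-Neto [5] allow other motions of the endpoint, again with added controls, and assume that the follower's price is large.
- Araruna, Fernández-Cara and da Silva [6, 7] obtain Stackelberg–Nash exact controllability for linear and semilinear wave equations in cylinders.
- For a single control, Sengouga [8] and Haak and Hoang [9] give the sharp control time with a moving endpoint. It is one round trip.
- For a single control acting intermittently on a fixed string, Agresti, Andreucci and Loreti [10] show that the right condition is to meet almost every ray. Compare the time-dependent geometric control condition of [11], which asks an open set to meet every ray.

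Our results are as follows. In items 1–4 we assume that the leader alone controls the string exactly, and $\sigma>0$ is the price of the follower's control.

1. If $T$ is at most two round trips, the hierarchical system is exactly controllable for every $\sigma$ (Theorem 4.2).
2. If $T$ lies in the $N$th round trip, $N\ge3$, at most $N-1$ dimensions are lost (Theorem 3.1). For each small $\sigma$, some finite union of intervals loses exactly $N-1$ (Theorem 5.1). Even approximate controllability then fails.
3. If the leader's set is open and meets every ray, nothing is lost at any price (Theorem 4.2). Thus the difference between "every ray" and "almost every ray", which a single control does not see, matters for two players.
4. For $0<k<1$ and large $T$, the supremum of the prices at which a loss can occur lies between $c_kT$ and $C_kT$ (Corollary 5.6).

We also show that, from two round trips on, suitable open sets of arbitrarily small measure give approximate controllability (Proposition 5.7). We know of no earlier example for the wave equation in which the follower destroys a controllability property that the leader has alone.

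Two ideas in the constructions are borrowed from finite-dimensional control: chattering combined with Brouwer's theorem (see [12]), and the enlargement technique of Jurdjevic and Kupka [13].

Section 2 states the problem. Section 3 describes the Nash equilibrium and reduces controllability to a scalar functional equation. Section 4 contains the results on exact controllability, Section 5 the examples, and Section 6 the conclusions.

## 2 Problem Formulation

Let $0\le k<1$ and $\alpha(t)=1+kt$. Put $\Omega_t=]0,\alpha(t)[$ and $\widehat Q=\{(x,t):x\in\Omega_t,\ 0<t<T\}$. We split $]0,T[$ into disjoint measurable sets $\Sigma_1$ and $\Sigma_2$, and call $\Sigma_1$ the *schedule*. The leader $w_1\in L^2(\Sigma_1)$ and the follower $w_2\in L^2(\Sigma_2)$ are extended by zero. The state solves

$$
\begin{aligned}
&u''-u_{xx}=0\quad\text{in }\widehat Q,\\
&u(0,t)=w(t):=w_1(t)+w_2(t),\qquad u(\alpha(t),t)=0,\\
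&(u,u')(0)=(u_0,u_1)\in L^2(\Omega_0)\times H^{-1}(\Omega_0).
\end{aligned}\tag{2.1}
$$

As in [3], the solution is defined by transposition. Its final state belongs to $\mathcal H=L^2(\Omega_T)\times H^{-1}(\Omega_T)$.

Fix $u_2\in L^2(\widehat Q)$ and a *price* $\sigma>0$. Given $w_1$, the follower chooses the minimizer $w_2=\mathfrak F(w_1)$ of

$$
J_2(w_1,w_2)=\frac12\iint_{\widehat Q}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_{\Sigma_2}w_2^2\,dt .
$$

The final states produced by the pairs $(w_1,\mathfrak F(w_1))$ form an affine subspace of $\mathcal H$. Its direction $\mathcal R_\sigma$ does not depend on $u_0,u_1,u_2$; see (3.1). The hierarchical system is *exactly controllable* if $\mathcal R_\sigma=\mathcal H$. It is *approximately controllable* if the *defect*

$$
\operatorname{def}(\Sigma_1,\sigma)=\dim\mathcal R_\sigma^\perp
$$

is zero.

A signal leaving $x=0$ at time $s$ comes back at time

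$$
r(s)=\lambda s+T_1,\qquad\lambda=\frac{1+k}{1-k},\qquad T_1=\frac2{1-k}.
$$

Put $\theta=r^{-1}$ and $T_n=r^n(0)$. We often write $rs$ and $\theta s$ for $r(s)$ and $\theta(s)$. Then

$$
T_2=\frac4{(1-k)^2},\qquad kT_2=\lambda^2-1,\qquad\alpha(rs)=\lambda\alpha(s),\qquad\lambda(rs-\theta s)=T_2\,\alpha(s).
$$

A *ray* is a set $\{s,rs,r^2s,\dots\}$ with $s\in[0,T_1[$. A schedule is *covering* if it meets almost every ray. This forces $T\ge T_1$. We recall in Section 3 that the covering schedules are exactly those on which the leader alone, with $w_2=0$, controls (2.1) exactly.

- **Problem 1.** Find the largest defect of a covering schedule.
- **Problem 2.** Find conditions on the schedule or on the price that exclude a defect.

**Remark 2.1.** Suppose instead that both controls act on all of $]0,T[$. The follower's Euler equation then expresses $w_2$ as a function of the sum $w$. The leader obtains any desired $w$ by playing $w$ minus this function. In that variant, hierarchical controllability is therefore the same as ordinary controllability.

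## 3 Nash Equilibrium

For zero initial data and boundary value $w\in L^2(0,T)$, write $Gw=u\in L^2(\widehat Q)$ and $Rw=(u(T),u'(T))\in\mathcal H$. The operator $B=\sigma I+G^*G$ is self-adjoint and invertible.

Since $J_2$ is strictly convex and coercive in $w_2$, the equilibrium $\mathfrak F(w_1)$ exists and is unique. It is characterized by $Bw=G^*(u_2-\bar u)$ on $\Sigma_2$, where $\bar u$ is the uncontrolled solution. Hence

$$
\mathcal R_\sigma=R\{w:Bw=0\text{ on }\Sigma_2\}=RB^{-1}L^2(\Sigma_1).\tag{3.1}
$$

We compute these operators by d'Alembert's formula. For $f\in L^2(0,T)$, extended by zero to negative times, set

$$
g(s)=f(s)-f(\theta s).
$$

The map $f\mapsto g$ is an automorphism of $L^2(0,T)$, with inverse $f(s)=\sum_{j\ge0}g(\theta^js)$. The solution with boundary value $g$ is

$$
Gg(x,t)=f(t-x)-f(\theta(t+x)).
$$

Its velocity at time $T$ is $-\partial_x[f(T-x)+f(\theta(T+x))]$. As $x$ runs over $\Omega_T$, the arguments $T-x$ and $\theta(T+x)$ run over complementary subintervals of $]\theta T,T[$. Thus $\mathcal H$ is isomorphic to $L^2(\theta T,T)$ modulo constants, and $Rg$ corresponds to the restriction of $f$.

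If $\Sigma_1$ is covering, the formula for $f$ shows that every such restriction comes from some $g\in L^2(\Sigma_1)$. Otherwise, all these restrictions vanish on a common set of positive measure. This gives the criterion of [10] in our setting: $RL^2(\Sigma_1)=\mathcal H$ if and only if $\Sigma_1$ is covering.

From now on $T\ge T_1$, so $R$ is onto. Then $B^{-1}R^*$ is an isomorphism from $\mathcal H$ onto $\{g:Bg\perp\ker R\}$. Moreover, $\ker R$ corresponds to the span of $L^2(0,\theta T)$ and $\mathbf 1_{]0,T[}$ in the variable $f$.

In the coordinates $a=t-x$, $c=\theta(t+x)$, the condition $x\in\Omega_t$ reads $\theta a<c<a$, and

$$
2(Bg,\hat g)=2\sigma\int_0^Tg\hat g\,dt+\lambda\iint(f(a)-f(c))(\hat f(a)-\hat f(c))\,da\,dc .
$$

Take $\hat f\in L^2(0,\theta T)$, and then $\hat f=\mathbf 1_{]0,T[}$. In both cases the restriction $0<t<T$ holds automatically on the part of the region that contributes. We find that $Bg\perp\ker R$ is equivalent to

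$$
\mathcal L_\sigma f(s):=T_2\alpha(s)f(s)-\lambda y(s)+2\sigma\,[g(s)-\lambda g(rs)]=0\quad\text{a.e. in }]0,\theta T[,\tag{3.2}
$$

$$
\Phi_\sigma(f):=\int_0^{T_1}(2\sigma+T_1-s)f(s)\,ds=0,\tag{3.3}
$$

where $y(s)=\int_{\theta s}^{rs}f$. We call a solution of (3.2)–(3.3) an *extremal*, and put

$$
\mathcal N=\{\text{extremals with }g=0\text{ a.e. on }\Sigma_1\}.
$$

Let $T_{N-1}<T\le T_N$ and $\delta=\theta^{N-1}T\in\,]0,T_1]$. The ray issued from $s\in\,]0,T_1[$ has $\nu(s)$ points in $]0,T[$, where $\nu=N$ for $s<\delta$ and $\nu=N-1$ otherwise. Put $f_n(s)=f(r^{n-1}s)$, and define $g_n$ and $y_n$ in the same way. Then $f_0=0$ and $g_n=f_n-f_{n-1}$. For $1\le n<\nu(s)$,

$$
y_n(s)=\lambda^{n-2}\int_s^{T_1}f_{n-1}+\lambda^{n-1}\int_0^{T_1}f_n+\lambda^n\int_0^sf_{n+1}.\tag{3.4}
$$

For the same $n$, equations (3.2) and (3.4) give

$$
T_2\lambda^{n-1}\alpha f_n+2\sigma(g_n-\lambda g_{n+1})=\lambda y_n,\qquad y_n'=\lambda^nf_{n+1}-\lambda^{n-2}f_{n-1}.\tag{3.5}
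$$

Introduce $\tau=\int_0^sdt/\alpha(t)$ and $D=d/d\tau=\alpha\,d/ds$. Eliminating $y_n$, we obtain

$$
T_2(D+k)f_n+\frac{2\sigma}{\lambda^{n-1}\alpha}D(g_n-\lambda g_{n+1})=\lambda^2f_{n+1}-f_{n-1}.\tag{3.6}
$$

For $\sigma>0$ we shall use two properties.

**(P1)** By (3.4), the first equation of (3.5) is a Volterra equation of the second kind for $f_{n+1}$. So an extremal is determined by $f_1$, is bounded if $f_1$ is, and extends to an extremal for any larger $T$.

**(P2)** Solving the first equation of (3.5) recursively gives

$$
g_n=c_n(s)f_1+\sum_{j<n}c_{nj}(s)y_j,\tag{3.7}
$$

with polynomial coefficients. We have $c_n>0$ on $[0,\infty[$, because $c_1=1$ and

$$
\lambda c_{n+1}=c_n+\frac{T_2\lambda^{n-1}\alpha}{2\sigma}(c_1+\dots+c_n).
$$

Consequently, on an interval where $g_n=0$, the functions $f_1,\dots,f_n$ are linear combinations of $y_1,\dots,y_{n-1}$. The latter solve a homogeneous linear differential system whose coefficients are real analytic on $[0,\infty[$.

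**Theorem 3.1.** *Let $T\ge T_1$, $T_{N-1}<T\le T_N$ and $\sigma>0$. Then $\operatorname{def}(\Sigma_1,\sigma)=\dim\mathcal N$. If $\Sigma_1$ is covering, then $\mathcal R_\sigma$ is closed, the elements of $\mathcal N$ are bounded, and*

$$
\operatorname{def}(\Sigma_1,\sigma)\le N-1 .
$$

*Proof.* The adjoint of $RB^{-1}:L^2(\Sigma_1)\to\mathcal H$ is $z\mapsto(B^{-1}R^*z)|_{\Sigma_1}$. Up to an isomorphism, this is the map $f\mapsto g|_{\Sigma_1}$ on extremals. The first assertion follows.

If $\Sigma_1$ is covering, choose a measurable $n(s)$ with $r^{n(s)-1}s\in\Sigma_1$ for a.e. $s$. Solve (3.7) with $n=n(s)$ for $f_1$, and substitute in (3.5). Gronwall's lemma on $]0,\delta[$, and then on $]\delta,T_1[$, gives

$$
\|f\|_{L^2(0,T)}\le C\Big(\|g\|_{L^2(\Sigma_1)}+\sum_{n<N}|y_n(0)|\Big).
$$

So the adjoint has closed range and a kernel of dimension at most $N-1$. By the closed range theorem, $\mathcal R_\sigma$ is closed. If $f\in\mathcal N$, then (3.7) shows that $f_1$ is bounded, and (P1) applies. ∎

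## 4 On the Exact Controllability

The next lemma describes what happens when the leader meets the same rays twice.

**Lemma 4.1.** *Let $f$ be an extremal with $\sigma>0$. Let $J\subset\,]0,T_1[$ be an open interval, and let $1\le n<p\le\nu$ on $J$. If $g_n=g_p=0$ on $J$, then $y_1=\dots=y_{p-1}=0$ on $J$.*

*Proof.* Suppose not. By (P2) with index $p$, the functions $f_1,\dots,f_p$ extend analytically from $J$ to $[0,\infty[$. The extensions are not all zero. They satisfy (3.6) for the indices $1,\dots,p-1$, and $g_n=g_p=0$ identically.

We first reduce to constant coefficients. If $k=0$, they are already constant. If $k>0$, the vector $F=(f_1,\dots,f_{p-1})$ solves $DF=(A+o(1))F$ as $\tau\to\infty$. Here $DF=AF$ is the system (3.6) with $\sigma=0$ and $f_p=f_{p-1}$. Along a sequence $\tau_i\to\infty$, the functions $F(\tau_i+\cdot)/|F(\tau_i)|$ converge locally uniformly to a nonzero solution of $DF=AF$ with $g_n=0$.

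In both cases, the solutions of the constant coefficient system with $g_n=g_p=0$ form a nonzero, finite-dimensional, translation invariant space. Its complexification contains an exponential solution. Hence there are $\mu\in\mathbb C$ and numbers $a_0=0,a_1,\dots,a_p$, not all zero, such that

$$
\lambda^2a_{j+1}-a_{j-1}=\mu\,[a_j+\varepsilon(2a_j-a_{j-1}-a_{j+1})],\qquad1\le j<p.\tag{4.1}
$$

Here $\varepsilon=0$ if $k>0$, while $\varepsilon=\sigma/2$ and $\lambda=1$ if $k=0$. The differences $b_j=a_j-a_{j-1}$ satisfy $b_n=b_p=0$.

Multiply (4.1) by $\lambda^{2j}\bar a_j$, sum, and take real parts:

$$
\lambda^{2p}|a_p|^2=(\operatorname{Re}\mu)\sum_{j=1}^{p-1}\big(\lambda^{2j}|a_j|^2+\varepsilon|b_j|^2\big).
$$

If $\operatorname{Re}\mu=0$, then $a_p=a_{p-1}=0$. Since $\varepsilon\mu\ne1$, we can solve (4.1) backwards and obtain $a=0$. So $\operatorname{Re}\mu\neq0$ and $a_p\ne0$.

The $b_j$ satisfy (4.1) for $n<j<p$. The same summation for $b$ has no boundary terms, and yields $b_j=0$ for $n\le j\le p$. Thus $a_{n-1}=a_n=a_{n+1}=a_p$, and (4.1) with $j=n$ gives $\mu=\lambda^2-1$. Then $\varepsilon\mu=0$, and solving backwards gives $a_0=a_p\ne0$, a contradiction. ∎

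**Theorem 4.2.** *Let $\Sigma_1$ be covering and $\sigma>0$. The hierarchical system is exactly controllable in each of the following cases:*

*(a) $\Sigma_1$ is open and meets every ray;*

*(b) $T\le T_2$;*

*(c) $0<k<1$ and $\sigma\ge C_kT$, where $C_k$ depends only on $k$.*

*Proof.* Let $f\in\mathcal N$. By Theorem 3.1 and (P1), it suffices to show that $f_1=0$.

(a) Let $]a,b[$ be a component of $\Sigma_1$. For $t\in\,]a,b[$, let $Y(t)$ be the list of the values $y(\theta^jt)$ with $j\ge1$ and $\theta^jt>0$.

The ray through $b$ meets $\Sigma_1$ at some $b'\ne b$. Small left neighbourhoods of both $b$ and $b'$ lie in $\Sigma_1$. By Lemma 4.1, $Y(t)=0$ for $t$ close to $b$.

By (P2), $Y$ solves a homogeneous linear system between consecutive instants $T_j$. When $t$ decreases through some $T_j$, one entry of $Y$ is dropped and the others are continuous. Hence $Y=0$ on $]a,b[$. By (P2) again, $f_1(s)=0$ for almost every $s$ whose ray meets $]a,b[$. Since every ray meets one of the countably many components, $f_1=0$.

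(b) The case $T=T_1$ is contained in Theorem 3.1, so let $N=2$. On $]\delta,T_1[$ we have $f_1=g_1=0$. At almost every point of $]0,\delta[$, either $f_1=0$ or $g_2=0$. In the second case, $(T_2\alpha+2\sigma)f_1=\lambda y_1$.

Thus $f_1=\eta y_1$ on $]0,\delta[$ for a bounded function $\eta\ge0$. By (3.5), $y_1$ then solves a scalar homogeneous linear equation, so it does not change sign. Neither does $f_1$, and (3.3) gives $f_1=0$.

(c) In this part all constants depend only on $k$. Extend $f$ to $]0,T_N[$ by (P1). Put

$$
\varepsilon=T/\sigma,\qquad M=\|f_1\|_\infty,\qquad\beta=\frac{\lambda}{\lambda-1},\qquad h(s)=\int_0^sf_1 .
$$

Since $\lambda^{N-1}<\alpha(T)$, we have $\lambda^N\le C\varepsilon\sigma$.

By (3.4) and (3.5), $|g_{n+1}-g_n/\lambda|\le C\lambda^n\|f\|_\infty/\sigma$. Summing twice gives

$$
|f_n-\beta(1-\lambda^{-n})f_1|\le C\varepsilon\|f\|_\infty,\qquad0\le n\le N.
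$$

For small $\varepsilon$ it follows that $\|f\|_\infty\le CM$ and

$$
|f_n-\beta f_1|\le C(\lambda^{-n}+\varepsilon)M.\tag{4.2}
$$

Condition (3.3) gives $|h(T_1)|\le C\varepsilon M$. Hence, by (3.4) and (4.2),

$$
|y_n(s)|\le C\lambda^n\big(|h(s)|+\varepsilon M\big)+CM.\tag{4.3}
$$

For almost every $s$ there is an $n$ with $g_n(s)=0$. Multiply the first equation of (3.5), written with index $j$, by $\lambda^{j-1}$ and sum over $j<n$:

$$
2\sigma f_1+\sum_{j<n}T_2\lambda^{2j-2}\alpha f_j=\sum_{j<n}\lambda^jy_j .
$$

With $S_n=\sum_{j<n}\lambda^{2j-2}$, estimates (4.2) and (4.3) yield

$$
(2\sigma+T_2\beta\alpha S_n)|f_1(s)|\le CS_n\big(|h(s)|+\varepsilon M\big)+C\lambda^nM .
$$

Therefore $|h'|\le C|h|+C\varepsilon M$ almost everywhere. As $h(0)=0$, Gronwall's lemma gives $M\le C\varepsilon M$. So $M=0$ if $\varepsilon$ is small. ∎

## 5 On the Approximate Controllability

We now show that the bound of Theorem 3.1 is attained as soon as $T>T_2$.

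**Theorem 5.1.** *Let $0\le k<1$, $N\ge3$ and $T_{N-1}<T\le T_N$. There is $\sigma_0=\sigma_0(k,T)>0$ with the following property. For every $\sigma\in\,]0,\sigma_0]$ there is a finite union of open intervals $\Sigma_1$, meeting all but finitely many rays, such that*

$$
\operatorname{def}(\Sigma_1,\sigma)=N-1 .
$$

We construct the extremals first and the schedule afterwards. Let $\mathbf f=(f^1,\dots,f^d)$ be a vector of bounded extremals, with corresponding $\mathbb R^d$-valued functions $\mathbf g_n$. We say that $\mathbf f$ *surrounds the origin* if, for some $\rho>0$ and almost every $s\in\,]0,\delta[$,

$$
\max_{1\le n\le N}v\cdot\mathbf g_n(s)\ge\rho|v|\qquad\text{for all }v\in\mathbb R^d.\tag{5.1}
$$

This property is stable under small uniform perturbations. It implies that the $f^i$ are linearly independent.

**Lemma 5.2.** *Let $\sigma>0$, and let $\mathbf f$ surround the origin. There are a step function $n:\,]0,\delta[\to\{1,\dots,N\}$ and a vector $\tilde{\mathbf f}$ of $d$ linearly independent extremals such that $\tilde{\mathbf g}_{n(s)}(s)=0$ for a.e. $s\in\,]0,\delta[$. Moreover, $\tilde{\mathbf f}=\mathbf f$ on the rays issued from $]\delta,T_1[$.*

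*Proof.* Put $J=]0,\delta[$. Given $\phi\in L^2(J)$, solve (3.5) on $J$ with $\hat f_1=\phi$ and $\hat y_n(0)=0$ for $n<N$. By (3.7),

$$
\hat g_n=c_n(\phi+V_n\phi),
$$

where the $V_n$ are Volterra operators with smooth kernels. Extend $\hat f$ by zero to the other rays.

If $\int_J\hat f_n=0$ for every $n$, the right-hand side of (3.4) equals $\hat y_n$ on $J$ and vanishes outside $J$. If also $\Phi_\sigma(\hat f)=0$, then $\hat f$ is an extremal. We require, in addition, that $\hat f$ be orthogonal to $f^1,\dots,f^d$. These conditions on $\phi$ define a closed subspace $Z\subset L^2(J)$ of finite codimension. Choose a complement $W\subset L^\infty(J)$, and let $\Pi$ be the projection onto $W$ along $Z$. All these operators act on vector functions componentwise.

Put $\mathbf z_n=\mathbf g_n/c_n$. It suffices to find $\phi\in Z^d$ and a step function $n(\cdot)$ whose level sets have indicators $\chi_n$ satisfying

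$$
\phi+\sum_n\chi_n(\mathbf z_n+V_n\phi)=0.\tag{5.2}
$$

Indeed, $\tilde{\mathbf f}=\mathbf f+\hat{\mathbf f}$ then has the required zeros, and the orthogonality condition keeps its components independent.

Let $\xi$ range over a small closed ball $\mathcal B\subset W^d$ centred at $0$. The vectors $\mathbf z_n^\xi=\mathbf z_n+\xi+V_n\xi$ satisfy (5.1) with a uniform constant. The function $v\mapsto\sum_n\exp(v\cdot\mathbf z_n^\xi(s))$ is therefore strictly convex and coercive. At its minimizer, the normalized summands are weights $p_n^\xi(s)>0$ with

$$
\sum_np_n^\xi=1,\qquad\sum_np_n^\xi\,\mathbf z_n^\xi=0.\tag{5.3}
$$

These weights are continuous functions of $(\mathbf z_n^\xi(s))_n$, which stays in a compact set. So $\xi\mapsto p_n^\xi$ is continuous into $L^\infty(J)$.

Divide $J$ into $i$ equal cells. Divide each cell into $N$ consecutive intervals whose lengths are the integrals of $p_1^\xi,\dots,p_N^\xi$ over that cell. This defines indicators $\chi_n^{\xi,i}$. They are continuous in $\xi$ with values in $L^2(J)$. If $\xi_i\to\xi$ as $i\to\infty$, then $\chi_n^{\xi_i,i}\to p_n^\xi$ weakly-$*$ in $L^\infty(J)$.

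Let $\phi^{\xi,i}$ solve the Volterra equation (5.2) with these indicators. By Gronwall's lemma it is uniformly bounded, and continuous in $\xi$ with values in $L^2$. Suppose that $\xi_i\to\xi$. Since the $V_n$ are compact, every weak limit $\phi$ of $\phi^{\xi_i,i}$ solves

$$
\phi+\sum_np_n^\xi(\mathbf z_n+V_n\phi)=0 .
$$

By (5.3), the unique solution of this equation is $\xi$. Hence $\Pi\phi^{\xi,i}\to\xi$ uniformly on $\mathcal B$.

For large $i$, the continuous map $\xi\mapsto\xi-\Pi\phi^{\xi,i}$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and at that point $\phi^{\xi,i}\in Z^d$. ∎

To produce extremals that surround the origin, we need a result on ordinary differential equations. The *frame* of a curve $\mathbf h$ in $\mathbb R^m$ is the matrix $H$ with rows $\mathbf h,\mathbf h',\dots,\mathbf h^{(m-1)}$.

**Lemma 5.3.** *Let $m\ge2$ and $L,\varepsilon_0>0$. Let $H_0,H_1$ be $m\times m$ matrices with $\det H_0=\det H_1\ne0$. Let $\omega_1,\omega_2$ be linearly independent real analytic functions on $[0,L]$, and let $\mathbf m_1,\mathbf m_2\in\mathbb R^m$. There is $\mathbf h\in W^{m,\infty}(0,L;\mathbb R^m)$ with*

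$$
H(0)=H_0,\qquad H(L)=H_1,\qquad\int_0^L\omega_i\mathbf h=\mathbf m_i\quad(i=1,2),
$$

*which solves an equation*

$$
\mathbf h^{(m)}+\sum_{j<m}b_j\mathbf h^{(j)}=0\tag{5.4}
$$

*with bounded scalar coefficients $b_j\ge-\varepsilon_0$.*

*Proof.* Call the coefficients *admissible* if $b_{m-1}=0$ and $b_0,\dots,b_{m-2}$ are nonnegative step functions. The corresponding curves are also called admissible. Writing $E_{ij}$ for the matrix units, we have $H'=A_bH$, where

$$
A_b=S-\sum_{j\le m-2}b_jE_{m,j+1},\qquad S=\sum_{i<m}E_{i,i+1}.
$$

*Step 1. Every matrix in $SL_m(\mathbb R)$ is the transition matrix of admissible coefficients on some interval.*

Let $\Gamma$ be the semigroup of these transition matrices. Let $\mathfrak k$ be the Lie algebra of the closed group $K=\overline\Gamma\cap\overline\Gamma^{-1}$.

Suppose that $b$ is constant and admissible, and that $A_b$ has simple, purely imaginary eigenvalues. Then the closure of $\{e^{tA_b}:t\ge0\}$ is a compact group, so $A_b\in\mathfrak k$. This applies to the characteristic polynomials

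$$
X^{m-2q}\prod_{i=1}^q(X^2+\beta_i),\qquad q=\lfloor m/2\rfloor,
$$

with distinct $\beta_i>0$. Their coefficients $(b_{m-2},b_{m-4},\dots)$ fill an open subset of $\mathbb R^q$. Hence $S$ and $E_{m,m-1}$ belong to $\mathfrak k$.

So does $\Lambda=[S,E_{m,m-1}]=E_{m-1,m-1}-E_{mm}$. The component of $S$ in the eigenspace of $\operatorname{ad}\Lambda$ for the eigenvalue $2$ is $E_{m-1,m}$, which therefore lies in $\mathfrak k$ too. Thus $K$ contains the copy of $SL_2(\mathbb R)$ in the last two coordinates. In particular it contains $U=\operatorname{diag}(1,\dots,1,-1,-1)$.

Taking one large coefficient for a short time shows that $e^{-tE_{mj}}\in\overline\Gamma$ for $t\ge0$ and $j<m$. Conjugation by $U$ reverses the sign of $E_{mj}$ when $j\le m-2$. So $E_{mj}\in\mathfrak k$ for all $j<m$. Since $[S,E_{im}]=E_{i-1,m}$, we also have $E_{im}\in\mathfrak k$ for all $i<m$. These matrices generate $\mathfrak{sl}_m$, so $\Gamma$ is dense in $SL_m(\mathbb R)$.

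The same brackets show that the $A_b$ generate $\mathfrak{sl}_m$. We now use Krener's theorem [14]: if a family of matrices generates the Lie algebra of a connected matrix Lie group, then the finite products of their exponentials with nonnegative times have nonempty interior in that group. Let $O$ be the interior of $\Gamma$. For any $M\in SL_m(\mathbb R)$, the open set $O^{-1}M$ meets $\Gamma$. Hence $M\in\Gamma$.

*Step 2. Two frames $H,\tilde H$ with the same nonzero determinant can be joined by admissible curves of arbitrarily short duration, on which $|\mathbf h|\le C(H,\tilde H)$.*

Let $\Delta=\operatorname{diag}(1,2,\dots,2^{m-1})$ and $\Delta_1=2^{-(m-1)/2}\Delta\in SL_m(\mathbb R)$. Fix admissible coefficients realizing $\Delta_1$, $\tilde HH^{-1}$ and $\Delta_1^{-1}$. Start from the frame $\Delta^{-n}H$. Use the first coefficients $n$ times, the second once, and the third $n$ times.

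Since $\Delta_1^n\Delta^{-n}$ is scalar, the frames at the junctions are $\Delta_1^j\Delta^{-n}H$ and $\Delta_1^j\Delta^{-n}\tilde H$, with $0\le j\le n$. The last one is $\Delta^{-n}\tilde H$. As $\|\Delta_1^j\Delta^{-n}\|\le1$, the resulting curve $\hat{\mathbf h}$ is bounded independently of $n$.

The curve $\mathbf h(\tau)=\hat{\mathbf h}(2^n\tau)$ is admissible and joins $H$ to $\tilde H$. It has the same bound, and its duration is $O(n2^{-n})$.

*Step 3. The moments and the final frame.*

Let $\mathbf p$ be the polynomial curve of degree less than $m$ whose frame at $L$ is $H_1$. Choose a step function $\mathbf q$ on $[0,L/2]$ such that

$$
\int_0^{L/2}\omega_i\mathbf q+\int_{L/2}^L\omega_i\mathbf p=\mathbf m_i,\qquad i=1,2.
$$

Approximate $\mathbf q$ by a nowhere vanishing step function. Complete each of its values, taken as a first row, to a frame of determinant $\det H_0$. Take a fine partition of $[0,L/2]$ containing the jumps.

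Starting from $H_0$, use Step 2 at the beginning of each cell to move to the frame chosen for that cell, and then keep $b=0$. At $L/2$, move in the same way to the frame of $\mathbf p$ at $L/2$, and keep $b=0$ until $L$. Each move can be given arbitrarily small duration and $L^1$ norm. We thus obtain admissible curves that converge to $\mathbf q$ in $L^1(0,L/2)$, and to $\mathbf p$ in $L^1(L/2,L)$ and in $C^m([3L/4,L])$.

The errors in the moments and in the final frame tend to zero. The functionals $\psi^{(j)}(L)$, $j<m$, and $\int\omega_i\psi$, $i=1,2$, are linearly independent on smooth functions supported in $]3L/4,L]$. So the errors can be removed by corrections with this support that tend to zero in $C^m$. On $[3L/4,L]$ the corrected curves converge to $\mathbf p$ in $C^m$. Hence they solve (5.4) there with coefficients tending uniformly to zero. ∎

The last lemma passes from price zero to small prices.

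**Lemma 5.4.** *Let $T>T_2$, and let $f^0$ be a bounded solution of (3.2)–(3.3) with $\sigma=0$. For small $\sigma>0$ there are extremals $f^\sigma$ with $g^\sigma=g^0$ on $]\theta T,T_{N-1}[$, such that $f^\sigma\to f^0$ in $L^\infty(0,T)$ as $\sigma\to0$.*

*Proof.* Given $v\in L^\infty(\theta T,T)$, consider (3.2) together with the condition $f(t)=f(\theta t)+v(t)$ on $]\theta T,T[$. For $\sigma=0$, equation (3.2) says that $f(s)$ is the mean of $f$ over $]\theta s,rs[$. It takes the form $f=\mathcal Pf+\mathcal Qv$ in $L^\infty(0,\theta T)$, with positive operators $\mathcal P$ and $\mathcal Q$.

For $j\ge1$, the function $\mathcal P^j1$ is continuous on $[0,\theta T]$ and at most $1$. Since $f=0$ at negative times, induction shows that $\mathcal P^j1(s)<1$ for $s<T_j$. Hence $\|\mathcal P^N\|<1$, and the solution operator $\mathcal S_0:v\mapsto f$ exists and is positive. The terms containing $\sigma$ are bounded perturbations of size $O(\sigma)$. So $\mathcal S_\sigma$ exists for small $\sigma$ and tends to $\mathcal S_0$ in norm.

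Let $v_*$ be the indicator of $]T_{N-1},T[$. If the nonnegative function $\mathcal S_0v_*$ vanished on $]0,T_1[$, the mean value property would make it vanish on $]0,T_2[$, and successively on $]0,T[$. This is impossible, so $\Phi_0(\mathcal S_0v_*)>0$. With $v=g^0|_{]\theta T,T[}$, take

$$
f^\sigma=\mathcal S_\sigma v-\frac{\Phi_\sigma(\mathcal S_\sigma v)}{\Phi_\sigma(\mathcal S_\sigma v_*)}\,\mathcal S_\sigma v_* .
$$

Since $\mathcal S_0v=f^0$ and $\Phi_0(f^0)=0$, this function has the required properties. ∎

*Proof of Theorem 5.1.* Let $m=N-1\ge2$. We construct a bounded $\mathbb R^m$-valued solution $\mathbf f$ of (3.2)–(3.3) with $\sigma=0$ that satisfies (5.1) and has $\mathbf g_m=0$ on $]\delta,T_1[$.

For $\sigma=0$, equation (3.6) is the recursion

$$
\lambda^2\mathbf f_{n+1}=T_2(D+k)\mathbf f_n+\mathbf f_{n-1}.\tag{5.5}
$$

It gives $\mathbf f_n=F_n(D)\mathbf f_1$ and $\mathbf g_n=P_n(D)\mathbf f_1$. The polynomials $F_n$ and $P_n$ have degree $n-1$ and positive leading coefficients.

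Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. On $[\delta,T_1]$ impose $\mathbf f_m=\mathbf f_{m-1}$, and solve (5.5) for $n<m$ with final values $\mathbf f_n(T_1)=\mathbf e_{n+1}$. The vectors $\mathbf v_n=\mathbf f_n(\delta)$, $n<m$, are linearly independent. If $\delta=T_1$, simply put $\mathbf v_n=\mathbf e_{n+1}$.

On $[0,\delta]$ we seek $\mathbf f_1\in W^{m,\infty}$ and define $\mathbf f_2,\dots,\mathbf f_{m+1}$ by (5.5). We require

$$
\mathbf f_n(0)=\mathbf e_n\quad(n\le m),\qquad\mathbf f_n(\delta)=\mathbf v_n\quad(n<m),\tag{5.6}
$$

$$
\lambda\int_0^{T_1}\mathbf f_1\,ds=T_2\mathbf e_1,\qquad\int_0^{T_1}(T_1-s)\mathbf f_1\,ds=0.\tag{5.7}
$$

These conditions imply (3.2)–(3.3) with $\sigma=0$. Indeed, (5.6) makes $\mathbf f$ Lipschitz on $]0,\theta T[$. By (5.5), $\mathcal L_0\mathbf f$ is constant there. By (5.7), its value at $0$ is zero and $\Phi_0(\mathbf f)=0$.

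For $0\le j\le m$, expand

$$
(X+\gamma)^j=\sum_{n=1}^{j+1}a_{jn}P_n(X).
$$

Each $a_{jn}$ is a polynomial in $\gamma$ of degree $j-n+1$ with positive leading coefficient. Fix $\gamma$ so large that all the $a_{jn}$ are positive, and put $\mathbf f_1=e^{-\gamma\tau}\mathbf h(\tau)$.

Conditions (5.6) prescribe an invertible initial frame of $\mathbf h$. They also prescribe the first $m-1$ rows of its final frame, and these rows are independent. Choose the last row so that the two determinants agree. Conditions (5.7) prescribe the moments of $\mathbf h$ against $\omega_1=\alpha e^{-\gamma\tau}$ and $\omega_2=(T_1-s)\omega_1$. Lemma 5.3 provides such a curve $\mathbf h$, and (5.4) becomes

$$
\sum_{n=1}^{m+1}a_n(s)\,\mathbf g_n(s)=0,\qquad a_n=a_{mn}+\sum_{j=n-1}^{m-1}b_ja_{jn}.\tag{5.8}
$$

If $\varepsilon_0$ is small, the $a_n$ lie between two positive constants. The frame of $\mathbf h$ is invertible, so $\mathbf g_1(s),\dots,\mathbf g_m(s)$ is a basis depending continuously on $s\in[0,\delta]$. Thus $\max_n|v\cdot\mathbf g_n(s)|\ge c|v|$. Together with (5.8), this gives (5.1).

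Apply Lemma 5.4 to each component. For every small $\sigma>0$ we obtain $m$ extremals that surround the origin and have $\mathbf g=0$ on

$$
r^{m-1}\big(]\delta,T_1[\big)=\,]\theta T,T_{N-1}[.
$$

Apply Lemma 5.2, and let

$$
\Sigma_1=\,]\theta T,T_{N-1}[\ \cup\ \{r^{n(s)-1}s:\ s\in\,]0,\delta[\text{ is not a jump of }n(\cdot)\}.
$$

This finite union of open intervals meets all but finitely many rays, and $\dim\mathcal N\ge m$. Theorem 3.1 gives equality. ∎

Next we show that no fixed price protects the leader for all times.

**Theorem 5.5.** *Let $0<k<1$ and $d\ge1$. There is $C=C(k,d)$ with the following property. Whenever $\sigma>0$ and $T\ge C(1+\sigma)$, some finite union of open intervals $\Sigma_1$, meeting all but finitely many rays, has $\operatorname{def}(\Sigma_1,\sigma)\ge d$.*

*Proof.* By (P1), the defect of a fixed schedule does not decrease when $T$ grows. Since $T_{N+1}/T_N$ is bounded, we may assume $T=T_N$, so that $\delta=T_1$. By Lemma 5.2, it suffices to find $2d$ extremals that surround the origin.

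*Step 1. Power solutions.* Let $\mathcal L_\sigma$ act on arbitrary bounded functions on $]\theta(0),T[$, and put $\ell=\log\lambda$. Direct computation gives

$$
\mathcal L_0\alpha^{q-1}=\frac{2\lambda}k\Big(\sinh\ell-\frac{\sinh q\ell}q\Big)\alpha^q,\qquad\mathcal L_\sigma\alpha^{-1}=\frac{2\lambda}k(\sinh\ell-\ell)>0.\tag{5.9}
$$

The first bracket is a transcendental entire function of $q^2$ of order $1/2$, so it has infinitely many zeros. Only finitely many zeros $q$ are real or satisfy $|\operatorname{Re}q|\le1$. By symmetry, we can choose distinct zeros $q_1,\dots,q_d$ with $\operatorname{Re}q_i>1$ and $\operatorname{Im}q_i>0$.

Put $\zeta_i=\lambda^{1-q_i}$. Since $2q_i\sinh\ell=\lambda/\zeta_i-\zeta_i/\lambda$, the $2d$ numbers $\zeta_i,\bar\zeta_i$ are distinct and not real.

Choose integers $a_i\ge1$ with $\operatorname{Re}\zeta_i^{a_i}\le0$. For large $b$, the polynomial

$$
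(1+X+\dots+X^b)\prod_{i=1}^d(X^{a_i}-\zeta_i^{a_i})(X^{a_i}-\bar\zeta_i^{a_i})
$$

has only positive coefficients and vanishes at every $\zeta_i$. Let $M$ be its degree. The vectors

$$
\mathbf u_j=(\zeta_1^j,\dots,\zeta_d^j)\in\mathbb C^d=\mathbb R^{2d},\qquad0\le j\le M,
$$

therefore have a vanishing combination with positive coefficients. They span $\mathbb R^{2d}$, by Vandermonde's determinant. Hence $\max_jv\cdot\mathbf u_j\ge c|v|$ for all $v\in\mathbb R^{2d}$.

*Step 2. Extremals close to the powers.* We have

$$
\mathcal L_\sigma f=\big(T_2\alpha+2\sigma(1+\lambda)\big)(f-\mathcal Mf).
$$

Here $\mathcal Mf(s)$ is an average of $f$ that gives the point $\theta s$ a mass bounded below by a positive constant depending on $k,\sigma,T$. As an operator on $L^\infty(0,\theta T)$, with zero values outside, $\mathcal M$ therefore satisfies $\|\mathcal M^N\|<1$. So (3.2) has a unique bounded solution for given bounded data on $]\theta(0),0[$ and $]\theta T,T[$, and the comparison principle holds.

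Let $\psi$ be the real or imaginary part of $(\alpha/\alpha(T))^{q_i-1}$. Then $|\psi|\le1$ and $|\mathcal L_\sigma\psi|\le C\sigma$. Let $f_*$ and $h$ solve (3.2) with zero data on the left, and with data $\psi$ and $1$, respectively, on the right. Note that $\alpha^{-1}\ge1$ on $]\theta(0),0[$. Comparison with constants and with multiples of $\alpha^{-1}$ gives, by (5.9),

$$
|f_*|\le1,\qquad|f_*-\psi|\le\frac{C(1+\sigma)}\alpha,\qquad0\le1-h\le\frac1\alpha .
$$

Hence $|\Phi_\sigma(f_*)|\le C(1+\sigma)$ and $\Phi_\sigma(h)\ge c(1+\sigma)$, with constants depending only on $k$. So $f=f_*-\beta h$ is an extremal for some $|\beta|\le C$, and

$$
|f+\beta-\psi|\le\frac{C(1+\sigma)}\alpha\quad\text{on }]\theta(0),T[.
$$

Assemble these $2d$ extremals into a $\mathbb C^d$-valued function. The constants $\beta$ cancel in $\mathbf g$. For $N>M$ and $0\le j\le M$ we get

$$
\mathbf g_{N-j}(s)=\operatorname{diag}\Big((1-\zeta_i)(\alpha(s)/\lambda)^{q_i-1}\Big)\mathbf u_j+O\big((1+\sigma)/T\big).
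$$

The implied constant depends only on $k$ and $d$. The diagonal matrix does not depend on $N$ or $\sigma$, and its inverse is bounded on $[0,T_1]$. By Step 1, (5.1) holds when $T\ge C(1+\sigma)$ with $C$ large. ∎

Theorems 4.2(c) and 5.5 together give the order of the critical price.

**Corollary 5.6.** *Let $0<k<1$. Let $\sigma^*(T)$ be the supremum of the prices at which some covering schedule fails to be approximately controllable. There are $c_k,C_k>0$ such that, for all large $T$,*

$$
c_kT\le\sigma^*(T)\le C_kT .
$$

The follower can also help the leader, and here again the time $T_2$ is a threshold.

**Proposition 5.7.** *Let $0\le k<1$ and $\sigma>0$. Suppose that $T\ge T_2$ and that $O$ is a dense open subset of $]0,T_1[$. Then $\Sigma_1=O\cup r(O)$, whose measure can be arbitrarily small, gives approximate controllability. If $T_1\le T<T_2$, approximate controllability requires $\Sigma_1$ to contain almost all of $]\theta T,T_1[$.*

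*Proof.* Let $T\ge T_2$ and $f\in\mathcal N$. On $O$ we have $f_1=g_2=0$, so $y_1=0$ there by (3.5). By continuity, $y_1=0$ on $]0,T_1[$. Then $\lambda f_2=y_1'=0$, and (3.5) reduces to $(T_2\alpha+2\sigma(1+\lambda))f_1=0$. So $f=0$ by (P1).

Now let $T_1\le T<T_2$, and suppose that $A=\,]\theta T,T_1[\,\setminus\Sigma_1$ has positive measure. Choose a nonzero $f$ supported in $A$ with $\int f=\Phi_\sigma(f)=0$. Every term of (3.2) vanishes, and $g=f$ on $]0,T[$. Hence $f\in\mathcal N$. ∎

**Remark 5.8.** The schedules in Theorems 5.1 and 5.5 must depend on the price. Fix $T$ and a covering schedule. With $g=0$ at the selected points $r^{n(s)-1}s$, the differential system in the proof of Theorem 3.1 depends analytically on $\sigma>0$. Its solution is an extremal exactly when (3.3) holds and (3.4) holds at $s=0$. These conditions form a finite linear system for $(y_n(0))_{n<N}$, analytic in $\sigma$. Its kernel is trivial for large $\sigma$, since the selected points form a covering schedule, $\sigma B^{-1}\to I$, and surjectivity is an open condition. So the prices with positive defect form a bounded set that can accumulate only at $0$.

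## 6 Conclusions

We have studied the hierarchical problem of [3] when the two players act at disjoint times. For $0\le k<1$, $T\ge T_1$ and $T_{N-1}<T\le T_N$, Theorems 3.1, 4.2 and 5.1 give

$$
\max_{\Sigma_1\text{ covering},\ \sigma>0}\operatorname{def}(\Sigma_1,\sigma)=
\begin{cases}0,&N\le2,\\ N-1,&N\ge3.\end{cases}
$$

Thus the approximate controllability theorem of [3] does not extend to all disjoint splittings, however large $T$ is, even if the leader alone controls the string exactly. In our examples, the leader's problem of [3] has no admissible control when the target lies outside a proper closed affine subspace and the tolerances are small enough. By Theorem 4.2(a), giving the leader arbitrarily short extra intervals around finitely many instants restores exact controllability.

The following questions remain open.

- We do not know whether $\sigma^*(T)/T$ converges for $0<k<1$. Our two estimates for $\sigma^*(T)$ do not cover $k=0$.
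- Lemma 5.2 gives no bound on the number of turns. It would be interesting to find the least number of intervals that can produce a given defect.
- The proof of Lemma 4.1 uses the constant speed of the endpoint. We do not know whether Theorem 4.2(a) holds for every motion slower than the waves.
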